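# Sharp Growth Orders for Semialgebraic Conic Programs: Dimension-Free Error Bounds and Augmented Lagrangian Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of an augmented Lagrangian method (ALM) depends on how fast the primal and dual objectives grow away from their solution sets. For semidefinite programs with strict complementarity, both grow quadratically. For a general semialgebraic cone, the available bounds on the growth order are at least exponential in the dimension. We prove that convexity removes the dimension. If the boundary of the cone lies on a hypersurface of degree $D$, then every conic program over it that has a KKT point has primal and dual growth of order
$$0!+1!+\cdots+(D-1)!.$$
This order is attained on each side for every $D\ge2$. If the boundary is covered by hypersurfaces of degrees $d_1,\dots,d_m$, the order is also at most $d_1!\cdots d_m!$. Strict complementarity lowers the dual order to $\max_i d_i$, but the primal order can remain superexponential in $D$. We deduce rates for both the primal and the dual iterates of inexact ALMs, including the exact worst-case exponent for the dual iterates.

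## 1 Introduction

Let $K\subset\mathbb R^n$ be a proper cone (closed, convex, pointed, with nonempty interior), and let $K^*$ be its dual. This paper concerns the pair of conic programs
$$\min_x\ \langle c,x\rangle\quad\text{subject to}\quad \mathcal Ax=b,\quad x\in K,\tag{P}$$
$$\max_{y,z}\ \langle b,y\rangle\quad\text{subject to}\quad \mathcal A^*y+z=c,\quad z\in K^*.\tag{D}$$
Write $\Omega_P,\Omega_D$ for the solution sets and $v^\star$ for the common optimal value. We say that (P) has *growth of order $q$* if, on each bounded set of feasible points, there is $\kappa>0$ with
$$\langle c,x\rangle-v^\star\ge\kappa\operatorname{dist}(x,\Omega_P)^q.$$
Growth of (D) is defined in the same way.

Liao, Ding and Zheng [1] showed that strictly complementary semidefinite programs (SDPs) have growth of order two on both sides. They concluded that the primal and the dual iterates of inexact ALMs converge linearly, and remarked that their growth results extend to further conic programs [1, Remark 2]. This raises the question of what growth an arbitrary cone guarantees, and what strict complementarity adds.

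For semialgebraic cones, the Łojasiewicz inequality gives some finite order. Its effective versions are exponential in $n$, and without convexity this is unavoidable. For example, the quartic $x_1^4+\sum_{i<n}(x_i-x_{i+1}^2)^2$ has no growth of order below $2^{n+1}$. We show that convex sets behave differently: the degree of the boundary alone controls the order.

**Our contributions.** Put
$$\Lambda(D)=0!+1!+\cdots+(D-1)!,$$
whose first values are $1,2,4,10,34,154$.

On problem structure:

- (a) A cone of degree $D$ and its dual cone satisfy a Hölder error bound with exponent $1/\Lambda(D)$ for every feasible affine section (Theorem 1). No constraint qualification is needed. This gives primal and dual growth (Theorem 2) and a dimension-free Łojasiewicz exponent for convex semialgebraic functions (Corollary 1).
- (b) The order $\Lambda(D)$ is exactly optimal on both sides. For $m$ hypersurfaces of degree $d$, the order $(d!)^m$ is optimal up to a factor that tends to one as $m\to\infty$ (Theorem 3).
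- (c) Strict complementarity reduces the dual order to at most $D$, while the worst primal order stays $\exp(\Theta(D\log D))$ (Theorem 4). The symmetry found in [1] therefore fails for general cones.

On algorithms (Theorem 5):

- (a) With a constant penalty and $D\ge3$, the dual iterates converge at rate $k^{-1/(\Lambda(D)-2)}$, and this is attained. If $\Omega_P$ is bounded, the primal distance is $O(k^{-1/(\Lambda(D)-1)})$.
- (b) If $\Omega_P$ is bounded, both distances converge linearly under dual quadratic growth or under geometrically increasing penalties.

**Related works.**

**Error bounds for special cones.** Polyhedra have order one [5]. Systems of $m$ convex quadratic or second-order cone constraints have order at most $2^m$ [6, 7], and $N\times N$ SDPs have order at most $2^{N-1}$ [4]. Facial residual functions [12, 13] extend Sturm's method, but must be computed cone by cone. Results under strict complementarity [14, 15] also need a cone-specific estimate, such as the quadratic facial violation property of Ding, Lu and Yang [15].

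**Effective Łojasiewicz inequalities.** The general bounds of Kollár [10] and of Basu and Mohammad-Nezhad [11] are at least exponential in $n$. For inequalities defined by convex polynomials of degree $d$, Borwein, Li and Yao [8] gave an exponential bound, recently sharpened to $d^n$ [9]. Here only the set is convex, and its defining polynomials are arbitrary. We know of no earlier dimension-free exponent in this generality.

**ALMs and proximal point methods.** The link between the two is due to Rockafellar [2]. Rates under growth conditions go back to Luque [18]; see also [3, 19]. Passing from residuals to primal distances through an error bound is the strategy of [1]. Section 4 follows these arguments, and its new content comes from the exponents and the matching example.

**Paper outline.** Section 2 fixes the setting. Section 3 states the growth results, and Section 4 applies them to ALMs. Section 5 constructs the extremal examples, and Section 6 concludes. The appendices prove the upper bounds.

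## 2 Preliminaries

### 2.1 Degree, strong duality and strict complementarity

We assume throughout that $\mathcal A$ is surjective and that a KKT point exists. This is a feasible triple $(x^\star,y^\star,z^\star)$ with $\langle x^\star,z^\star\rangle=0$.

The notation $f\lesssim g$ means $f\le Cg$, where $C$ may depend on the fixed data but not on the point, parameter or iteration that varies. A *form* is a homogeneous polynomial.

**Definition 1 (Degree).** Nonzero forms $p_1,\dots,p_m$ *bound* a closed convex cone $T$ with nonempty interior if every point of $\partial T$ is a zero of some $p_i$. The cone has *degree at most $D$* if a single form of degree at most $D$ bounds it.

The forms may also vanish inside $T$. We will use them through one elementary fact.

**Lemma 1.** *If $p_1,\dots,p_m$ bound $T$, then a connected set on which no $p_i$ vanishes either lies in $\operatorname{int}T$ or is disjoint from $T$.*

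Indeed, such a set misses $\partial T$. In particular, $T$ is the closure of a union of components of $\{p_1\cdots p_m\neq0\}$, so it is semialgebraic. Conversely, every semialgebraic proper cone has finite degree.

From now on, $K$ is bounded by forms $p_i$ of degrees $d_i$, and
$$D=d_1+\cdots+d_m,\qquad \Gamma=\min\{\Lambda(D),\ d_1!\cdots d_m!\}.$$

**Definition 2 (Strict complementarity).** A KKT point is *strictly complementary* if
$$x^\star\in\operatorname{relint}(K\cap z^{\star\perp})\quad\text{and}\quad z^\star\in\operatorname{relint}(K^*\cap x^{\star\perp}).$$

This is the definition in [15]. For SDPs it agrees with the one in [1].

### 2.2 Proximal point methods

Let $f$ be a closed convex function with minimum value $0$, attained on a set $S$. For $r>0$, let $\hat w$ be the minimizer in
$$F(w)=\min_{w'}\ f(w')+\tfrac1{2r}\|w'-w\|^2.$$
We use the following standard facts. The maps $w\mapsto\hat w$ and $w\mapsto w-\hat w$ are nonexpansive. The function $F$ is convex with gradient $(w-\hat w)/r$. Finally,
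$$2rf(\hat w)+\operatorname{dist}(\hat w,S)^2+\|\hat w-w\|^2\le\operatorname{dist}(w,S)^2.\tag{1}$$

## 3 Growth in Conic Programs

### 3.1 Growth and error bound properties

**Theorem 1 (Dimension-free error bound).** *Let $C$ be $K$ or $K^*$, and let $L$ be an affine subspace that meets $C$. On every bounded set,*
$$\operatorname{dist}(x,C\cap L)^{\Gamma}\lesssim\operatorname{dist}(x,C)+\operatorname{dist}(x,L).$$

Nothing is assumed about the degree of $K^*$, which can be far larger than $D$.

Fix $e\in\operatorname{int}K$ and $e^*\in\operatorname{int}K^*$, and define
$$\theta(x)=\min\{\sigma\ge0:x+\sigma e\in K\},\qquad\theta^*(z)=\min\{\sigma\ge0:z+\sigma e^*\in K^*\}.$$
For SDPs with $e=I$, the function $\theta$ is the exact penalty $\max\{0,\lambda_{\max}(-X)\}$ used in [1].

**Theorem 2 (Growth in the primal and the dual).** *Let $\rho>\langle z^\star,e\rangle$ and $\rho^*>\langle x^\star,e^*\rangle$. On any bounded set of points $(x,y,z)$, there are $\gamma,\kappa>0$ such that*
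$$\langle c,x\rangle-v^\star+\rho\,\theta(x)+\gamma\|\mathcal Ax-b\|\ge\kappa\operatorname{dist}(x,\Omega_P)^\Gamma,\tag{2}$$
$$v^\star-\langle b,y\rangle+\rho^*\theta^*(z)+\gamma\|c-\mathcal A^*y-z\|\ge\kappa\operatorname{dist}((y,z),\Omega_D)^\Gamma.\tag{3}$$

**Theorem 3 (Sharpness).**

*(a) For every $D\ge2$, there is a proper cone of degree at most $D$ with two programs over it, each having a KKT point. The first has no primal growth of order below $\Lambda(D)$. The second has no dual growth of order below $\Lambda(D)$.*

*(b) For $d,m\ge2$, there is a proper cone bounded by $m$ forms of degree $d$, and a program over it with a KKT point, that has no primal growth of order below $(1-2^{1-m})^{m(d-1)}(d!)^m$.*

**Theorem 4 (Effect of strict complementarity).**

*(a) If a strictly complementary KKT point exists, then (3) holds with $\max_i d_i$ in place of $\Gamma$. For one form of even degree, this order cannot be lowered.*

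*(b) For every $D\ge2$, some strictly complementary program over a proper cone of degree at most $2D+2$ has no primal growth of order below $2\Lambda(D)$.*

**Corollary 1 (Convex functions).** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, closed and convex, with a minimizer. Suppose its epigraph is described by a Boolean combination of sign conditions on polynomials of degrees $d_1,\dots,d_m$. Then, on bounded sets,*
$$\operatorname{dist}(x,\operatorname{argmin}f)^{d_1!\cdots d_m!}\lesssim f(x)-\min f.$$

By [19], such a function has Kurdyka–Łojasiewicz exponent $1-1/(d_1!\cdots d_m!)$, whatever the value of $n$.

**Remark 1 (Scope).** Linear inequalities contribute a factor $1!=1$ and quadrics a factor $2$. Theorem 1 thus recovers the exponents for polyhedra and for $m$ second-order cones. Extra structure can give smaller orders, as Sturm's bound does for SDPs. Only the exponent is dimension-free, and we do not estimate $\kappa$. Cones that are not semialgebraic, such as the exponential cone, are not covered.

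### 3.2 Proof sketches for Theorems 1 and 2

It suffices to treat a linear subspace $M$ in place of $L$. Put $\Omega=K\cap M$ and $U=\operatorname{span}\Omega$, and assume $U\ne\{0\}$. Let $r_i$ be the largest degree of $y\mapsto p_i(y+h)$ on $U$, over all $h\in\mathbb R^n$. In any basis extending a basis of $U$, this is the largest degree of a monomial of $p_i$ in the $U$-coordinates. When $m=1$, write $r=r_1$.

**Proposition 1.** *For $x\in K$ with $\|x\|\le1$, we have $\operatorname{dist}(x,U)^G\lesssim\operatorname{dist}(x,M)$ with $G=\prod_i d_i!/r_i!$. If $m=1$, this also holds with*
$$G=1+\sum_{j=r}^{D-1}r(r+1)\cdots j.\tag{4}$$

**Proposition 2.** *For $y\in U$ with $\|y\|\le1$, we have $\operatorname{dist}(y,\Omega)^\nu\lesssim\operatorname{dist}(y,K)$ with $\nu=\max\{1,r_1,\dots,r_m\}$. If $m=1$, then $r\ge1$ and one may take $\nu=\max\{1,r-1\}$.*

**Proposition 3.** *For any subspace $M$ and $z\in K^*$ with $\|z\|\le1$, we have $\operatorname{dist}(z,K^*\cap M)^\Gamma\lesssim\operatorname{dist}(z,M)$.*

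The main step is Proposition 1. If it fails, it fails along an analytic curve. Convexity lets us vary the Taylor coefficients of this curve over an open set without leaving $K$. This rules out the cancellations behind the quartic in the introduction.

We then truncate the curve at order $a$. If the Newton polygons of the $p_i$ have no corner shortly after $a$, the truncated curve is exactly feasible, which is a contradiction. The polygons have at most $D$ corners in total, whatever the dimension. Their spacing produces the factorials.

Proposition 3 uses facial reduction [16], and follows each step on the boundary forms by localization in the sense of [17]. The same recursion appears there.

## 4 Augmented Lagrangian Methods for Conic Programs

### 4.1 Inexact augmented Lagrangian method

We use the formulation of [1]. For $w=(y,z)$, let
$$L_r(x,w)=\langle c,x\rangle+\tfrac1{2r}\big(\|y+r(b-\mathcal Ax)\|^2+\|\Pi_{K^*}(z-rx)\|^2-\|w\|^2\big).$$
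Given nondecreasing penalties $r_k>0$, the method finds an approximate minimizer $x_{k+1}$ of $L_{r_k}(\cdot,w_k)$ and sets
$$y_{k+1}=y_k+r_k(b-\mathcal Ax_{k+1}),\qquad z_{k+1}=\Pi_{K^*}(z_k-r_kx_{k+1}).$$
With $g_k=L_{r_k}(x_{k+1},w_k)-\inf_xL_{r_k}(x,w_k)$, we impose Rockafellar's criteria
$$2r_kg_k\le\epsilon_k^2,\qquad 2r_kg_k\le\delta_k^2\|w_{k+1}-w_k\|^2,\tag{5}$$
where $\epsilon_k,\delta_k\ge0$ are summable.

Let $f(w)=v^\star-\langle b,y\rangle$ for dual feasible $w$, and $f(w)=+\infty$ otherwise. Let $\hat w_k$ be the proximal point of $w_k$ for $f$ with parameter $r_k$. Define the residual
$$R_k=\|\mathcal Ax_{k+1}-b\|+\operatorname{dist}(x_{k+1},K)+\max\{0,\langle c,x_{k+1}\rangle-v^\star\}.$$

**Lemma 2** ([2]; [1, Lemma 4 and Proposition 2]). *Under (5), $w_k$ converges to a point of $\Omega_D$, and $\|w_{k+1}-\hat w_k\|^2\le2r_kg_k$. The first two terms of $R_k$ are each at most $\|w_{k+1}-w_k\|/r_k$, and*
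$$\langle c,x_{k+1}\rangle-v^\star\le g_k+(\|w_k\|^2-\|w_{k+1}\|^2)/(2r_k).$$
*If $\Omega_P$ is bounded, so is $\{x_k\}$.*

The cited proofs use only convex duality and the Moreau decomposition, so they apply to every closed convex cone.

### 4.2 Convergence rates of primal and dual iterates

**Theorem 5.** *Run the ALM under (5), and suppose that (D) has growth of order $q\ge2$. One can always take $q=\max\{2,\Gamma\}$, and under strict complementarity $q=\max\{2,d_1,\dots,d_m\}$.*

*(a) (Dual iterates and residuals.) Let $r_k\equiv r$. If $q>2$, then*
$$\operatorname{dist}(w_k,\Omega_D)=O(k^{-1/(q-2)}),\qquad R_k=O(k^{-(q-1)/(q-2)}).$$
*If $q=2$, both converge to zero R-linearly.*

*(b) (Primal iterates.) If $\Omega_P$ is bounded, then $\operatorname{dist}(x_{k+1},\Omega_P)=O(R_k^{1/\Gamma})$. For a constant penalty, this is $O(k^{-1/(\Gamma-1)})$ when $\Gamma>2$, and is R-linear when $q=2$.*

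*(c) (Growing penalties.) If $r_k=r_0\vartheta^k$ with $\vartheta>1$, then $\operatorname{dist}(w_k,\Omega_D)=O(\vartheta^{-k/\Gamma})$. The same bound holds for $\operatorname{dist}(x_k,\Omega_P)$ if $\Omega_P$ is bounded.*

*(d) (Sharpness.) For every $D\ge3$ and $r>0$, some run of the exact ALM with penalty $r$, over a cone of degree at most $D$, has $\operatorname{dist}(w_k,\Omega_D)\gtrsim k^{-1/(\Lambda(D)-2)}$.*

*Proof.* Put
$$\beta_k=\operatorname{dist}(w_k,\Omega_D),\qquad\hat\beta_k=\operatorname{dist}(\hat w_k,\Omega_D),\qquad s_k=\|\hat w_k-w_k\|.$$
After discarding finitely many iterations, the numbers $\eta_k=\delta_k/(1-\delta_k)$ lie in $[0,1/2]$ and are summable. Lemma 2 and (5) give
$$\|w_{k+1}-\hat w_k\|\le\eta_ks_k,\qquad R_k\lesssim s_k/r_k.$$
The points $\hat w_k$ are bounded and dual feasible. Growth and (1) therefore give
$$s_k\le\beta_k,\qquad\hat\beta_k^2+2\kappa r_k\hat\beta_k^{\,q}\le\beta_k^2,\qquad\beta_{k+1}\le\hat\beta_k+\eta_k\beta_k.\tag{6}$$

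(a) For $q=2$, (6) gives $\beta_{k+1}\le((1+2\kappa r)^{-1/2}+\eta_k)\beta_k$, which proves the claim.

Let $q>2$. Treating $\hat\beta_k\le\beta_k/2$ and $\hat\beta_k>\beta_k/2$ separately, (6) yields $\hat\beta_k\le\beta_k(1-c_1\beta_k^{q-2})$ for some $c_1>0$. Hence $B_k=\beta_k/\prod_{i<k}(1+\eta_i)$ satisfies $B_{k+1}\le B_k(1-c_2B_k^{q-2})$ for some $c_2>0$. Unless $B_k$ reaches zero, $B_k^{2-q}$ increases by at least $(q-2)c_2$ per step. This gives the rate for $\beta_k$.

Nonexpansiveness gives $s_{k+1}\le(1+\eta_k)s_k$, so $s_j\lesssim s_i$ whenever $j\ge i$. Moreover,
$$F(w_{k+1})\le f(\hat w_k)+\frac{\eta_k^2s_k^2}{2r}\le F(w_k)-\frac{3s_k^2}{8r},\qquad 0\le F(w_k)\le\frac{s_k\beta_k}{r}.$$
Summing from $k$ to $2k$ gives $ks_{2k}^2\lesssim s_k\beta_k$. Thus $\tilde s_k=k^{(q-1)/(q-2)}s_k$ satisfies $\tilde s_{2k}^2\lesssim\tilde s_k$, and is bounded along a dyadic sequence. Since $s_j\lesssim s_i$ for $j\ge i$, it is bounded for all $k$. The rate for $R_k$ follows.

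(b) Apply (2) on a bounded set containing all $x_k$, using $\theta\lesssim\operatorname{dist}(\cdot,K)$. For the stated power, take $q=\Gamma$ in (a) and use $(\Gamma-1)^2\ge\Gamma(\Gamma-2)$.

(c) Inequality (6) also holds with exponent $\Gamma$, so $\hat\beta_k\lesssim\vartheta^{-k/\Gamma}$. Since $\eta_k\to0$, the same bound holds for $\beta_k$. Also $R_k\lesssim\vartheta^{-k}$, so (b) applies.

Part (d) is proved in Section 5.2. ∎

## 5 Extremal Examples

### 5.1 Proof of Theorem 3

The construction is modelled on Sturm's chain of squarings [4]. Reusing the earlier denominators lets the $j$th link have power $j+1$ while adding only one to the degree.

**The cone.** Put $\ell=D-1$ and $\Lambda=\Lambda(D)$. Let $K_D$ be the closure of
$$\Big\{(s,u_0,\dots,u_\ell):\ u_1,\dots,u_\ell>0,\quad s\ge\sum_{j=1}^{\ell}\frac{u_{j-1}^{\,j+1}}{u_1\cdots u_j}\Big\}.\tag{7}$$
The function $|a|^{j+1}/(b_1\cdots b_j)$ is positively homogeneous. It is convex for $b>0$, because the geometric mean is concave. So $K_D$ is a convex cone with nonempty interior. On it,
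$$s,u_1,\dots,u_\ell\ge0,\qquad u_{j-1}^{\,j+1}\le s\,u_1\cdots u_j\quad(1\le j\le\ell),\tag{8}$$
so it is pointed.

Clearing denominators in (7) gives the form
$$p=su_1\cdots u_\ell-\sum_{j=1}^\ell u_{j-1}^{\,j+1}u_{j+1}\cdots u_\ell$$
of degree $D$. On $K_D$ we have $0\le p\le su_1\cdots u_\ell$. A point of $K_D$ with $p\ne0$ therefore satisfies (7) strictly. Hence $p$ bounds $K_D$.

The numbers $\gamma_j=\Lambda(j+1)$ satisfy $(j+1)\gamma_{j-1}=\gamma_1+\cdots+\gamma_j$, by induction on $j$. Each term in (7) is thus invariant under the scaling $u_j\mapsto t^{\gamma_j}u_j$ with $t>0$. In particular,
$$x(t)=(\ell,\,t,\,t^{\gamma_1},\dots,t^{\gamma_\ell})\in K_D\quad(t\ge0),\qquad\gamma_\ell=\Lambda.$$

**The primal program.** Minimize $u_\ell$ over $K_D$ subject to $s=\ell$. By (8), the only solution is $x(0)$, and $y^\star=0$ completes a KKT point. The feasible point $x(t)$ has cost $t^\Lambda$ and distance at least $t$ from $x(0)$.

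**The dual program.** We first show that
$$|u_0|^\Lambda\le s^{\Lambda-1}u_\ell\quad\text{on }K_D.\tag{9}$$
By homogeneity and continuity, assume that $s=1$ and all $u_j\ne0$. Put $\lambda_j=\log|u_j|$ and $S_j=(j+1)\lambda_j-\sum_{i=1}^j\lambda_i$. Then (8) says that $\lambda_{j+1}-\lambda_j\ge S_j$, and therefore
$$S_{j+1}=S_j+(j+1)(\lambda_{j+1}-\lambda_j)\ge(j+2)S_j.$$
Hence $\lambda_{j+1}-\lambda_j\ge(j+1)!\,\lambda_0$. Summing proves (9).

Now minimize $s$ over $K_D$ subject to $u_0=0$ and $u_\ell=1$. The point $\lim_{t\to\infty}t^{-\Lambda}x(t)$ is feasible with cost zero, and by (8) it is the only solution. The dual maximizes $y_2$ over
$$Y=\{y:\ s-y_1u_0-y_2u_\ell\ge0\text{ on }K_D\}.$$
This closed set is invariant under $(y_1,y_2)\mapsto(\pm ty_1,t^\Lambda y_2)$ and under decreasing $y_2$. By (9), it contains $(1,-1)$. Testing with $x(t)$ shows that $y_2\le0$ on $Y$ and that $(1,0)\notin Y$. Therefore
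$$Y=\{y:\ y_2\le-\beta|y_1|^\Lambda\}\quad\text{for some }\beta\in(0,1].\tag{10}$$
The dual solution is $y=0$, which completes a KKT point. The boundary of $Y$ excludes every order below $\Lambda$. This proves (a).

**Several forms.** Use variables $s,u_0,\dots,u_{m(d-1)}$, and write each positive index as $k=(j-1)m+i$ with $1\le i\le m$. Take the closure of the set where $u_k>0$ for all $k\ge1$ and
$$s\ge\sum_{j=1}^{d-1}\frac{u_{(j-1)m+i-1}^{\,j+1}}{u_i\,u_{m+i}\cdots u_{(j-1)m+i}}\qquad(i=1,\dots,m).$$
As above, this is a proper cone bounded by $m$ forms of degree $d$. Minimize the last coordinate subject to $s=d-1$. The unique solution has $u=0$, with multiplier $y^\star=0$.

The curve $u_k=t^{\gamma_k}$ is feasible if $\gamma_0=1$ and
$$\gamma_k=(j+1)\gamma_{k-1}-\sum_{l=1}^{j-1}\gamma_{k-lm}.$$
By induction, $\gamma_k\ge2\gamma_{k-1}$ and the sum is at most $(j-1)2^{1-m}\gamma_{k-1}$. So $\gamma_k\ge(j+1)(1-2^{1-m})\gamma_{k-1}$. Multiplying over $k$ proves (b). ∎

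### 5.2 Proof of Theorem 5(d)

Use the program whose dual feasible set is (10). Its ALM subproblems have minimizers, because $\Omega_P$ is a single point. Start from the dual feasible point with $y=(1,-\beta)$.

Since $\mathcal A^*$ is an isometry, the exact method gives $y_{k+1}=\Pi_Y(y_k+(0,r/2))$. The iterates stay on $\partial Y$, so write $y_k=(\alpha_k,-\beta|\alpha_k|^\Lambda)$. The projection conditions give $0<\alpha_{k+1}<\alpha_k$ and
$$\alpha_k-\alpha_{k+1}=\mu_k\beta\Lambda\alpha_{k+1}^{\Lambda-1},\qquad 0<\mu_k=\tfrac r2-\beta(\alpha_k^\Lambda-\alpha_{k+1}^\Lambda)\le\tfrac r2.$$
By the mean value theorem, $\alpha_{k+1}^{2-\Lambda}-\alpha_k^{2-\Lambda}$ is bounded. Hence $\alpha_k\gtrsim k^{-1/(\Lambda-2)}$. ∎

### 5.3 The examples in Theorem 4

For (a), let $D$ be even and take the cone $\{s^{D-1}u_1\ge u_0^D,\ s,u_1\ge0\}$. Minimize $s$ subject to $u_0=0$ and $u_1=1$. Both faces in Definition 2 are rays, spanned by $x^\star$ and $z^\star$, so strict complementarity holds. The argument for (10) applies with $D$ in place of $\Lambda$.

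For (b), define a convex function on $\mathbb R^\ell$ by
$$\varphi(\zeta)=\min\{\sigma:\ (\ell,\ \zeta_0,\ \zeta_1+\sigma,\dots,\zeta_{\ell-1}+\sigma,\ \sigma)\in K_D\}.$$
By (8), it is nonnegative and vanishes exactly at $0$. The choice $\zeta=0$, $\sigma=1$ gives an interior point of $K_D$. So $\varphi$ is finite and Lipschitz near $0$.

Let $P(\zeta,\sigma)$ be the value of $p$ at the displayed point, so that $P(\zeta,\varphi(\zeta))=0$. We can write $P(\zeta,\sigma)P(\zeta,-\sigma)=Q(\zeta,\sigma^2)$ with $Q\ne0$ and $\deg Q\le2D$. For small $\varepsilon$, the cone over the convex body
$$\{(\zeta,\tau):\ \tau\ge\varphi(\zeta)^2,\ \|\zeta\|^2+\tau^2\le\varepsilon^2\}$$
therefore has degree at most $2D+2$.

Minimize $\tau$ over this body, viewed as a slice of the cone. The origin is the only solution. It has only one supporting hyperplane, since $\varphi^2=O(\|\zeta\|^2)$. Both faces in Definition 2 are thus rays, and strict complementarity holds. The point with $\zeta_0=t$, $\zeta_j=t^{\gamma_j}-t^\Lambda$ for $j\ge1$, and $\tau=t^{2\Lambda}$ is feasible for small $t$. Its distance from the solution is at least $t$. ∎

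## 6 Conclusion

For convex semialgebraic sets, the degree of the boundary bounds the growth order independently of the dimension. The worst order in degree $D$ is exactly $\Lambda(D)$, for a cone and for its dual, and it determines the worst-case exponent of the dual ALM iterates.

Three questions remain open. The worst primal order under strict complementarity is only located between $2\Lambda(\lfloor D/2\rfloor-1)$ and $\Lambda(D)$, for $D\ge6$. We have not shown that the primal ALM rate is sharp. Effective bounds on $\kappa$ would also be of interest.

# Appendix

Appendix A treats the cone $K$, and Appendix B treats $K^*$. Appendix C completes the proofs of Theorems 1, 2 and 4 and of Corollary 1.

## A Error bounds for the cone

### A.1 Proof of Proposition 1

Fix either of the two values of $G$, and suppose that the inequality fails.

**Step 1: a curve and a weighted basis.** The semialgebraic set
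$$\{(x,\eta):\ x\in K,\ \|x\|\le1,\ \eta>0,\ \operatorname{dist}(x,M)<\eta\operatorname{dist}(x,U)^G\}$$
has a limit point with $\eta=0$. By the Nash curve selection lemma [20, Proposition 8.1.13], an analytic curve starts at this point and lies in the set for small $t>0$.

Write its first component as $x(t)=\sum_kx_kt^k$. Let $A$ be the least $k$ with $x_k\notin U$. Then $\operatorname{dist}(x(t),M)=o(t^{GA})$, so
$$x_k\in M\quad\text{for all }k<N:=GA+1.$$
In particular $x_0\in\Omega$, and so $A\ge1$.

Build a basis $v_1,\dots,v_n$ of $\mathbb R^n$, with weights $\omega_1,\dots,\omega_n$, as follows.

1. Choose a basis of $U$ inside $\Omega$, and give its vectors weight $0$.
2. For $k=A,\dots,N-1$, add $x_k$ with weight $k$, unless it is in the span of the vectors already chosen.
3. Complete the basis with vectors of weight $N$.

Every basis vector of weight below $N$ lies in $M$. We use coordinates in this basis from now on. The $l$th coordinate of $x(t)$ is $O(t^{\omega_l})$, and it equals $t^{\omega_l}(1+O(t))$ when $0<\omega_l<N$. Let $E_t=\operatorname{diag}(t^{\omega_l})$.

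**Step 2: convexity thickens the curve.**

**Lemma A.1.** *There is a nonempty open set $O$ such that, for each $\xi\in O$, we have $E_t\xi\in K$ for all small $t>0$.*

*Proof.* Let $K_0$ be the set of $\xi$ with $\operatorname{dist}(\xi,E_t^{-1}K)\to0$ as $t\downarrow0$. It is a convex cone, and it contains:

- the basis vectors of weight $0$;
- the weight-$N$ part of each $h\in K$, which is $\lim E_t^{-1}(t^Nh)$;
- for each $s>0$, the vector $\lim E_t^{-1}x(st)$, whose coordinates with $0<\omega_l<N$ are $s^{\omega_l}$.

The intermediate weights are distinct and $K$ spans $\mathbb R^n$, so these vectors span $\mathbb R^n$. Thus $O=\operatorname{int}K_0$ is nonempty.

Any $\xi\in O$ is interior to a simplex with vertices in $K_0$. Approximate these vertices by points of the convex set $E_t^{-1}K$. This shows that $\xi\in E_t^{-1}K$ for small $t$. ∎

**Step 3: truncation.** For a monomial with exponent vector $\alpha$ and a real number $a\ge0$, put
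$$n_\alpha(a)=\sum_{\omega_l\le a}\alpha_l,\qquad\Delta_\alpha(a)=\sum_{\omega_l\le a}\alpha_l(a-\omega_l).$$
Taking maxima over the monomials of $p_i$, define
$$\Delta_i(a)=\max_\alpha\Delta_\alpha(a),\qquad J_i(a)=\max_\alpha n_\alpha(a),$$
$$j_i(a)=\max\{n_\alpha(a):\Delta_\alpha(a)=\Delta_i(a)\}.$$
The function $\Delta_i$ is convex and piecewise linear, with $\Delta_i(0)=0$ and right derivative $j_i$. Consequently,
$$r_i\le j_i(a)\le J_i(a)\le d_i,\qquad\Delta_i(a)\le a\,j_i(a),\qquad\Delta_i(A)=r_iA.\tag{A.1}$$

**Lemma A.2.** *For every $a\in[A,N)$, some $i$ satisfies $J_i(a)>j_i(a)$.*

*Proof.* Suppose that $J_i(a)=j_i(a)$ for all $i$. For $\xi\in O$ and $e\in\operatorname{int}K$, to be chosen below, let
$$y(t)=\sum_{\omega_l\le a}t^{\omega_l-a}\xi_lv_l\in M.$$
Write $p_i=\sum_\alpha c_\alpha x^\alpha$. For $t,\sigma>0$, the quantity $t^{\Delta_i(a)}\sigma^{J_i(a)-d_i}\,p_i(y(t)+\sigma e)$ equals
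$$\sum_\alpha c_\alpha\,t^{\Delta_i(a)-\Delta_\alpha(a)}\,\sigma^{J_i(a)-n_\alpha(a)}\prod_{\omega_l\le a}(\xi_l+\sigma t^{a-\omega_l}e_l)^{\alpha_l}\prod_{\omega_l>a}e_l^{\alpha_l}.$$
All exponents are nonnegative. As $(t,\sigma)\to(0,0)$, the expression tends to
$$\sum_{\substack{\Delta_\alpha(a)=\Delta_i(a)\\ n_\alpha(a)=J_i(a)}}c_\alpha\prod_{\omega_l\le a}\xi_l^{\alpha_l}\prod_{\omega_l>a}e_l^{\alpha_l}.$$
The sum is nonempty because $J_i(a)=j_i(a)$. Its monomials are distinct, so it is a nonzero polynomial in $(\xi,e)$.

Choose $(\xi,e)\in O\times\operatorname{int}K$ so that all $m$ limits, and all coordinates of $\xi$, are nonzero. There is then $\sigma_0>0$ such that no $p_i$ vanishes at $y(t)+\sigma e$ for $0<t,\sigma\le\sigma_0$.

For small $t$ we have $t^{-a}E_t\xi\in K$, and $t^{-a}E_t\xi-y(t)\to0$. Hence $y(t)+\sigma_0e\in K$ for small $t$. Lemma 1 gives $y(t)+\sigma e\in K$ for all $\sigma\in(0,\sigma_0]$. Therefore $y(t)\in K\cap M\subset U$. But $y(t)$ has a nonzero coordinate of weight $A$, a contradiction. ∎

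**Step 4: counting corners.** Suppose that $J_i(a)>j:=j_i(a)$. A monomial attaining $J_i(a)$ gives
$$\Delta_i(s)\ge(j+1)(s-a)\qquad(s\ge a).$$
As long as the slope stays $j$, we have $\Delta_i(s)=\Delta_i(a)+j(s-a)$. The slope must therefore increase. The first point $a'$ at which it does so satisfies
$$a'-a\le\Delta_i(a),\qquad\Delta_i(a')\le(j+1)\Delta_i(a).\tag{A.2}$$

Start from $a=A$. While $a<N$, choose $i$ by Lemma A.2 and replace $a$ by $a'$. Each step uses a pair $(i,j)$ with $r_i\le j<d_i$, and no pair is used twice. So the process stops at some $a\ge N>GA$. We show that this is impossible.

By (A.1) and (A.2), each step has $a'\le(j+1)a$. The final value is thus at most $A\prod_id_i!/r_i!$. This is a contradiction for the first value of $G$.

If $m=1$, the values of $j$ used are strictly increasing in $\{r,\dots,D-1\}$. Initially $\Delta_1=rA$. By (A.2), the step that uses $j$ has length at most $A\,r(r+1)\cdots j$. The final value is thus at most $GA$ with $G$ as in (4), again a contradiction. ∎

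### A.2 Proof of Proposition 2

Expand $p_i$ in a basis extending a basis of $U$. For a generic $e\in\operatorname{int}K$ and all $y\in U$, this gives
$$p_i(y+\sigma e)=\sigma^{d_i-r_i}\big(q_i(y)+\sigma\,\tilde q_i(y,\sigma)\big),$$
where $q_i$ is a nonzero form of degree $r_i$ on $U$ and $\tilde q_i$ is a polynomial.

If $y\in U\setminus\Omega$, then $y\notin K$. So $y+\sigma e\in\partial K$ for some $0<\sigma\lesssim\operatorname{dist}(y,K)$. Hence
$$\min_i|q_i(y)|\lesssim\operatorname{dist}(y,K)\qquad(y\in U\setminus\Omega,\ \|y\|\le1).\tag{A.3}$$

Let $B$ be the unit ball of $U$, and fix a ball $\bar x+\varepsilon B\subset\Omega\cap B$. By homogeneity, it suffices to treat $\|y\|=1$ with $\eta=\operatorname{dist}(y,\Omega)\in(0,1]$. Put
$$\tau=\eta/4,\qquad y'=(1-\tau)y+\tau\bar x.$$
The ball $y'+\tau\varepsilon B$ lies in $B$ and within $\eta/2$ of $y$, so it misses $\Omega$. By convexity, each of its points is within $\operatorname{dist}(y,K)$ of $K$.

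Let $Q_i(h)=q_i(y'+\tau\varepsilon h)$, and fix a norm on polynomials of degree at most $D$. Finitely many nonzero polynomials cannot have zero sets covering $B$. By compactness of the unit sphere in polynomial space, some $h\in B$ therefore has $|Q_i(h)|\gtrsim\|Q_i\|$ for every $i$, with a uniform constant. Then (A.3) gives
$$\min_i\|Q_i\|\lesssim\operatorname{dist}(y,K).$$
The top-degree part of $Q_i$ is $(\tau\varepsilon)^{r_i}q_i$, so $\|Q_i\|\gtrsim\eta^{r_i}$. This proves the first claim.

Now let $m=1$ and $q=q_1$. By (A.3) and homogeneity, $q$ vanishes on the relative boundary of $\Omega$. Suppose that $\partial_vq\equiv0$ for some nonzero $v\in U$. Take $x\in\Omega$ with $q(x)\neq0$. The line $x+\mathbb Rv$ avoids the relative boundary, so it lies in $\Omega$. This contradicts pointedness.

Thus $r\ge1$, and the linear map $v\mapsto\partial_vq$ is injective on $U$. The part of $Q_1$ of degree $r-1$ is $(\tau\varepsilon)^{r-1}\partial_{y'}q$, and $\|y'\|\ge1/2$. Hence $\|Q_1\|\gtrsim\eta^{r-1}$, which proves the second claim. ∎

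## B Error bounds for the dual cone: proof of Proposition 3

Put $W=M^\perp$. Since $(K^*\cap M)^*=\operatorname{cl}(K+W)$,
$$\operatorname{dist}(z,K^*\cap M)=\sup\{-\langle z,v\rangle:\ v\in K+W,\ \|v\|\le1\}.\tag{B.1}$$

**Step 1: a chain of tangent cones.** Set $T_0=K$ and $p_{i,0}=p_i$. While there is $x_k\in T_{k-1}\cap W$ with $-x_k\notin T_{k-1}$, choose one and put
$$T_k=\operatorname{cl}(T_{k-1}+\mathbb Rx_k).$$
Let $p_{i,k}(u)$ be the leading coefficient of $p_{i,k-1}(u+Rx_k)$ as a polynomial in $R$. It is a nonzero form in $u$, of some degree $j_{i,k}$. The corresponding power of $R$ is $j_{i,k-1}-j_{i,k}$, where $j_{i,0}=d_i$.

We claim by induction that the forms $p_{i,k}$ bound $T_k$. Suppose none of them vanishes at $u$. For a small open ball $B$ around $u$ and large $R_0$, no $p_{i,k-1}$ vanishes on $B+[R_0,\infty)x_k$. By Lemma 1, this set lies in $T_{k-1}$ or misses it. In the first case, $B\subset T_k$. In the second, $B$ misses $T_{k-1}+\mathbb Rx_k$, because $x_k\in T_{k-1}$, and so $B$ misses $T_k$. In both cases $u\notin\partial T_k$.

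The set $I_k=\{i:j_{i,k}<j_{i,k-1}\}$ is nonempty. Otherwise every $p_{i,k-1}$ would be constant along $x_k$. Lemma 1 would then put a full line in direction $x_k$ inside $T_{k-1}$, giving $-x_k\in T_{k-1}$.

The chain therefore ends at some $T=T_s$, with $T\cap W\subset H:=T\cap(-T)$.

The closed cone $T\cap H^\perp$ meets $W+H$ only at $0$. By compactness, $\|h'\|\lesssim\operatorname{dist}(h',W+H)$ on this cone. Each $v\in K+W\subset T+W$ is thus $h'+v'$, with $h'\in T\cap H^\perp$, $v'\in W+H$ and $\|h'\|\lesssim\|v\|$. Splitting $v'$ linearly between $H$ and $W$ gives
$$v=h+w',\qquad h\in T,\quad w'\in W,\quad\|h\|+\|w'\|\lesssim\|v\|.\tag{B.2}$$

**Step 2: the recursion.** Set $a_s=1$ and $\Delta_{i,s}=j_{i,s}$. For $k=s,\dots,1$, define
$$a_{k-1}=a_k+\max_{i\in I_k}\Delta_{i,k},\qquad\Delta_{i,k-1}=\Delta_{i,k}+j_{i,k}(a_{k-1}-a_k).\tag{B.3}$$
By induction, $0\le\Delta_{i,k}\le j_{i,k}a_k$. So each step multiplies $a_k$ by at most $j_{i,k}+1$ for some $i\in I_k$. Here $j_{i,k}<d_i$, and no pair $(i,j_{i,k})$ is used twice. Thus $a_0\le\prod_id_i!$.

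If $m=1$, drop the index $i$. Then $j_s<\cdots<j_1<D$ and $\Delta_{k-1}=(j_k+1)\Delta_k$. If $j_s=0$, then $a_0=1$. Otherwise $\Delta_k\le j_k!$, and so
$$a_0\le1+\sum_{j=1}^{D-1}j!=\Lambda(D).$$

**Step 3: returning to $K$.** Fix $e\in\operatorname{int}K$ with $p_{i,s}(e)\ne0$ for all $i$.

**Lemma B.1.** *Let $h$ range over a bounded subset of $T$, and let $\rho\ge1$. There are $\tau\in[1,2]$ and $w\in W$, with $\|w\|\lesssim\rho^{a_0}$, such that $\rho h+\tau e+w\in K$.*

*Proof.* For $k=s,\dots,0$, we construct $u_k\in\operatorname{int}T_k$ with
$$\|u_k\|\lesssim\rho^{a_k},\qquad|p_{i,k}(u_k)|\gtrsim\rho^{\,j_{i,k}a_k-\Delta_{i,k}}\quad\text{for all }i.\tag{B.4}$$
The polynomials $\tau\mapsto p_{i,s}(\rho h+\tau e)$ have the fixed leading coefficients $p_{i,s}(e)$, and at most $D$ complex roots in total. Choose $\tau\in[1,2]$ at distance at least $1/(4D)$ from all these roots. Then $u_s=\rho h+\tau e$ satisfies (B.4).

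Suppose that $u_k$ is given. For $i\notin I_k$, the form $p_{i,k-1}$ equals $p_{i,k}$ and is constant along $x_k$. For $i\in I_k$ and $R\ge\rho^{a_k}$, homogeneity gives
$$p_{i,k-1}(u_k+Rx_k)=R^{\,j_{i,k-1}-j_{i,k}}\Big(p_{i,k}(u_k)+O\big(\rho^{(j_{i,k}+1)a_k}/R\big)\Big).$$
Take $R_k=C\rho^{a_{k-1}}$, with $C$ a sufficiently large constant. By (B.3) and (B.4), the error term is at most $\frac12|p_{i,k}(u_k)|$ for every $R\ge R_k$.

No $p_{i,k-1}$ therefore vanishes on the ray $u_k+[R_k,\infty)x_k$. This ray meets $T_{k-1}$, because $\operatorname{int}T_k\subset T_{k-1}+\mathbb Rx_k$ and $x_k\in T_{k-1}$. Lemma 1 gives
$$u_{k-1}:=u_k+R_kx_k\in\operatorname{int}T_{k-1}.$$
The expansion above and (B.3) give (B.4) for $k-1$. Finally, take $w=\sum_kR_kx_k$. ∎

**Step 4: conclusion.** Let $z\in K^*$ with $\|z\|\le1$ and $\varepsilon=\operatorname{dist}(z,M)>0$. Take $v$ as in (B.1), split it by (B.2), and apply Lemma B.1. Pairing the resulting point of $K$ with $z$ gives
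$$-\langle z,v\rangle\lesssim\varepsilon+\rho^{-1}+\varepsilon\rho^{a_0-1}.$$
With $\rho=\varepsilon^{-1/a_0}$, we obtain
$$\operatorname{dist}(z,K^*\cap M)^{a_0}\lesssim\operatorname{dist}(z,M).\tag{B.5}$$
Apply this once to the family $p_1,\dots,p_m$ and once to the single form $p_1\cdots p_m$. Step 2 then gives the exponent $\Gamma$. ∎

## C Remaining proofs

### C.1 Proof of Theorem 1

We first show that, for every subspace $M$,
$$\operatorname{dist}(x,C\cap M)^\Gamma\lesssim\operatorname{dist}(x,M)\qquad(x\in C,\ \|x\|\le1).\tag{C.1}$$
For $C=K^*$, this is Proposition 3. For $C=K$ with $K\cap M=\{0\}$, compactness gives it with exponent one.

Otherwise, apply Proposition 2 to the projection of $x$ onto $U$, and then apply Proposition 1. This gives the exponent $\nu G$. Since $\nu\le\prod_i r_i!$, we have $\nu G\le\prod_id_i!$.

For the single form $p_1\cdots p_m$, use (4). If $r=1$, then $\nu G=\Lambda(D)$. If $r\ge2$, then
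$$\nu G=(r-1)+\sum_{j=r}^{D-1}\frac{j!}{(r-2)!}\le\Lambda(D).$$
This proves (C.1).

Now let $x$ lie in a bounded set. Put $\varepsilon=\operatorname{dist}(x,C)+\operatorname{dist}(x,L)$ and $M=\operatorname{span}L$. Project $x$ onto $C$ and use (C.1) with homogeneity. This gives $x'\in C\cap M$ with $\|x-x'\|\lesssim\varepsilon^{1/\Gamma}$. If $0\in L$, we are done.

Otherwise, $L=\{u\in M:\phi(u)=1\}$ for a linear functional $\phi$, and $|\phi(x')-1|\lesssim\varepsilon^{1/\Gamma}$. For small $\varepsilon$, the point $x'/\phi(x')\in C\cap L$ is within $O(\varepsilon^{1/\Gamma})$ of $x$. For $\varepsilon$ bounded away from zero, the claim follows from boundedness. ∎

### C.2 Proof of Theorem 2

We have $\Omega_P=K\cap L$, where $L=\{x:\mathcal Ax=b,\ \langle z^\star,x\rangle=0\}$. Put
$$\Psi=\langle z^\star,x\rangle+\rho\,\theta(x)=\langle z^\star,x+\theta(x)e\rangle+(\rho-\langle z^\star,e\rangle)\,\theta(x).$$
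Both terms on the right are nonnegative. Hence $\operatorname{dist}(x,K)+|\langle z^\star,x\rangle|\lesssim\Psi$, and Theorem 1 gives
$$\operatorname{dist}(x,\Omega_P)^\Gamma\lesssim\Psi+\|\mathcal Ax-b\|.$$
Since $\langle c,x\rangle-v^\star=\langle z^\star,x\rangle+\langle y^\star,\mathcal Ax-b\rangle$, inequality (2) follows with $\gamma=\|y^\star\|+1$.

For (3), apply the same argument to $K^*$ and
$$L^*=\{z\in c+\operatorname{range}\mathcal A^*:\ \langle x^\star,z\rangle=0\},$$
using $v^\star-\langle b,y\rangle=\langle x^\star,z\rangle+\langle x^\star,c-\mathcal A^*y-z\rangle$. Injectivity of $\mathcal A^*$ gives
$$\operatorname{dist}((y,z),\Omega_D)\lesssim\operatorname{dist}(z,K^*\cap L^*)+\|c-\mathcal A^*y-z\|,$$
which completes the proof. ∎

### C.3 The upper bound in Theorem 4(a)

Use the strictly complementary KKT point to define $L^*$, and run Appendix B with $M=\operatorname{span}L^*$. Then $z^\star\in M$ and $x^\star\in W$.

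If $x^\star=0$, then $z^\star\in\operatorname{int}K^*$. So the chain is empty and $a_0=1$.

Otherwise, choose $x_1=x^\star$, so that $T_1^*=K^*\cap x^{\star\perp}$. Any $x\in T_1\cap W$ is orthogonal to $z^\star\in\operatorname{relint}T_1^*$. It is therefore orthogonal to all of $T_1^*$, and $-x\in T_1$. The chain stops at $s=1$, and (B.3) gives
$$a_0=1+\max_{i\in I_1}j_{i,1}\le\max_id_i.$$
Using (B.5) in Sections C.1 and C.2 proves (3) with this exponent, at the strictly complementary KKT point. ∎

### C.4 Proof of Corollary 1

Let $B$ be a bounded set containing a minimizer. Intersect $\operatorname{epi}f$ with a box whose interior contains $B\times[\min f,\min f+1]$. This gives a compact convex set $S$ with the same affine hull as $\operatorname{epi}f$.

Discard the defining polynomials that vanish identically on this hull. The zeros of the remaining ones, together with the facets of the box, cover the relative boundary of $S$. After homogenization, they bound the cone over $\{1\}\times S$, which is proper in its span. Each facet contributes a factor $1!=1$.

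Apply Theorem 1 within this span, with $L$ the set of points of the form $(1,x,\min f)$. Evaluating at $(1,x,f(x))$ proves the claim for $x\in B$ with $f(x)\le\min f+1$. For the other points of $B$, it follows from boundedness. ∎
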